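\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ep}{\varepsilon}
\newcommand{\wC}{\widehat{C}_T}
\newcommand{\wA}{\widehat{A}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\dist}{\mathsf{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}

\begin{document}

\title{On the exact asymptotics of the Lasso estimator of the drift in a high dimensional Ornstein--Uhlenbeck model}
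\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine the asymptotic law of each row of the Lasso estimator of the drift of a stationary $d$-dimensional Ornstein--Uhlenbeck process with identity diffusion matrix, observed on $[0,T]$, when $d$ is proportional to $T$. The drift is any deterministic matrix with bounded operator norm and a uniformly exponentially stable semigroup. It need not be symmetric or sparse, and $d/T$ may be any constant. Up to an error $O(T^{-1/8})$ in squared Wasserstein distance, a row has the law of the solution of a Gaussian denoising problem. The parameters of that problem come from the unique solution of two fixed point equations for functions of the frequency. The result holds for every row-wise convex penalty that is minimal at zero. It gives the exact $l_2$, $l_1$ and prediction losses and, for the Lasso, the proportion of selected entries. The limit contains a bias, caused by the feedback of the noise into the design, which is absent from regression with exogenous design.
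\end{abstract}

\section{Introduction} \label{sec1}

Penalised estimators in linear regression have two complementary theories. Oracle inequalities give the order of the error under sparsity. Exact asymptotics give its value, and the law of the estimator, when the dimension is proportional to the sample size. For high dimensional diffusions the first theory is well developed. This paper supplies the second for the Ornstein--Uhlenbeck model
\begin{equation} \label{OU}
dX_t=-A_0X_t\,dt+dW_t, \qquad t\in[0,T],
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$ and the matrix $A_0$ is to be estimated from one path.

The Lasso for \eqref{OU} was studied by Ga\"iffas and Matulewicz \cite{GM19}. Cio\l{}ek, Marushkevych and Podolskij \cite{CMP20} showed that the restricted eigenvalue property follows from ergodicity, and bounded the squared Frobenius errors of the Lasso and Dantzig estimators by a multiple of $s_0\log d/T$, where $s_0$ is the number of non-zero entries. Dexheimer and Strauch \cite{DS22} obtained the minimax order $s_0\log(ed^2/s_0)/T$, and discrete observations are treated in \cite{APP24,DJ26}. Such bounds hold up to constants. They cannot explain the simulations in \cite{CMP20}, where $s_0=0.3d^2$ and the Lasso is compared with maximum likelihood. At this sparsity the two error bounds have the same order, and the theorems of \cite{CMP20} require $T$ to be at least of order $d^2$. Our aim is to compute the error itself, and to do so when $T$ is only of order $d$.

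For regression with independent Gaussian observations this was achieved by Bayati and Montanari \cite{BM12}; see \cite{TAH18,MM21} for further developments and \cite{CMW23} for correlated covariates. There are extensions to observations with different covariances \cite{L21,A24} and to several kinds of dependent observations \cite{AZP24,MHA25}. In these works the noise does not act back on the design, whereas in \eqref{OU} the noise generates the design. Such feedback is known to bias least squares by an amount that grows with the dimension \cite{AHT99,MS25}. Spectral statistics of large vector autoregressions are studied in \cite{OW18}, and \cite{BO15} contains a non-rigorous replica analysis of kinetic Ising models with random couplings. To our knowledge, the exact asymptotics of the Lasso have not been established for any autoregressive or diffusion model in the proportional regime.

We assume that $X$ is stationary and that $\|A_0\|_{\op}$, $d/T$ and the constants of exponential stability are bounded. Theorem \ref{main} couples the error in each row of the estimator with the solution of a Gaussian denoising problem. In regression with independent and identically distributed observations, that problem is specified by two numbers. Here it is specified by two functions of the frequency, and its input is shifted by a deterministic feedback bias. We deduce the exact losses (Corollary \ref{losses}), the behaviour of the Lasso support (Theorem \ref{support}) and the bias of maximum likelihood (Corollary \ref{mle}). The departure from the classical theory is large. For $A_0=I$ and $T=d$, the squared error per row of maximum likelihood tends to $6+3\sqrt2$, while the fixed dimensional formula gives $2$.

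The starting point is the observation of \cite{CMP20} that the model itself provides curvature. We show that the whole empirical covariance matrix is well conditioned for every bounded ratio $d/T$, including $d>T$. We then pass to Fourier coefficients and exchange them, one frequency at a time, for their Gaussian surrogates. Apart from a negligible term, each exchange causes an error that is quadratic in the discrepancy accumulated so far, and a Gronwall argument closes the estimate. The single exchange is a leave-one-out computation in the spirit of \cite{EK18}. The concentration of Jacobian traces uses the second order Stein formula as in \cite{BZ21}. Interpolations with a quadratic remainder come from the theory of spin glasses; see \cite{GT02,BaM19}.

The results have some limits. They describe each row but not the joint law of the rows, and they do not cover the Dantzig estimator. The exponents are not optimised, and the approximation is informative only when the squared error per row is much larger than $T^{-1/8}$.

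Section \ref{sec2} introduces the estimators and the fixed point equations. Section \ref{sec3} contains the concentration bounds. The main results are stated in Section \ref{sec4} and made explicit in two examples in Section \ref{sec5}. The longer proofs are in Section \ref{sec6}.

\section{The model, notation and main definitions} \label{sec2}

\subsection{Notation}

We write $|x|$ for the Euclidean norm on $\R^d$ or $\CC^d$ and $e_1,\dots,e_d$ for the standard basis. The entrywise $l_p$-norm is $\|\cdot\|_p$, the number of non-zero entries is $\|\cdot\|_0$, and $\|\cdot\|_{\op}$ is the operator norm. The symbol $\preceq$ denotes the order of symmetric matrices. Real parts are taken entrywise. A star denotes the conjugate transpose of a matrix or the convex conjugate of a function. We put
\[
\varpi(\omega):=\frac1{1+\omega^2}, \qquad \int \phi\,d\nu:=\frac1{2\pi}\int_\R\phi(\omega)\,d\omega .
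\]
Let $\mathcal B$ be the set of symmetric $d\times d$ matrices with $0\preceq B\preceq I$. Let $\Psi$ be the set of convex functions $\psi:\R^d\to\R$ with $\psi(0)=0$ whose subgradients at $x$ have norm at most $1+|x|$.

The positive constants $c,C,T_0$ depend only on the number $K$ in condition (H) below, and $c,C$ may change from line to line. We always assume $T\ge T_0$. For a random variable $Z$, we write $Z=O_*(x)$ if for every $p$ we have $\|Z\|_{L^p(\P)}\le C_px$ whenever $T\ge T_p$, where $C_p,T_p$ depend only on $K$ and $p$. Only finitely many values of $p$ will be needed.

We use Gaussian integration by parts, the Gaussian Poincar\'e inequality and the equivalence of moments of Gaussian polynomials of degree two. We also use the identity
\begin{equation} \label{stein2}
\E\big[(\xi^\top\phi(\xi)-\operatorname{div}\phi(\xi))^2\big]=\E|\phi(\xi)|^2+\E\tr\big((\nabla\phi(\xi))^2\big),
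\end{equation}
which holds for $\xi\sim\mathcal N(0,I)$ and Lipschitz $\phi:\R^d\to\R^d$; see \cite{BZ21} or \cite[Proposition 1.3.1]{N06}.

\subsection{The setting and fixed dimensional theory}

Throughout, $X$ is the stationary solution of \eqref{OU} and the following condition holds for some $K\ge1$:
\[
\text{(H)}\qquad \|A_0\|_{\op}\le K, \qquad \|e^{-tA_0}\|_{\op}\le Ke^{-t/K}\quad(t\ge0), \qquad d\le KT .
\]
The second inequality follows from the ergodicity assumption of \cite{CMP20} when its constants are bounded, but it does not require $A_0$ to be diagonalisable. Let $C_\infty$ be the covariance of $X_t$ and put $\wC:=T^{-1}\int_0^TX_tX_t^\top dt$. For fixed $d$ and $T\to\infty$, each row of the maximum likelihood estimator $\wA_{\rm ML}$ is asymptotically normal, centred at the truth, with covariance $C_\infty^{-1}/T$; see \cite[Section 2.2]{CMP20}.

When $d$ is proportional to $T$, the whole spectral density enters. Define
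\[
R(\omega):=(\ii\omega I+A_0)^{-1}, \qquad F:=\re(RR^*), \qquad G:=\re R=A_0R\overline R .
\]
The functions $F$ and $G$ are even. Condition (H) gives $\|R\|_{\op}\le K^2$ and $\|R^{-1}\|_{\op}\le|\omega|+K$, and also $\|R\|_{\op}\le(|\omega|-K)^{-1}$ for $|\omega|>K$. Since $R'=-\ii R^2$, we obtain
\begin{equation} \label{FG}
c\varpi I\preceq F\preceq C\varpi I, \qquad \|R\|_{\op}^2+\|G\|_{\op}+\|F'\|_{\op}+\|G'\|_{\op}\le C\varpi .
\end{equation}
The matrix $RR^*$ is the spectral density of $X$, and $G$ is the Fourier transform of $\frac12e^{-|t|A_0}$. Moreover, $A_0RR^*+RR^*A_0^\top=R+R^*$. Hence
\begin{equation} \label{ident}
\int F\,d\nu=C_\infty, \qquad \int G\,d\nu=\tfrac12I, \qquad A_0F+FA_0^\top=G+G^\top .
\end{equation}

\subsection{The estimators and the Gaussian comparison model}

Let $\mathcal G$ be the class of proper, lower semicontinuous, convex functions $g:\R^d\to(-\infty,\infty]$ that attain their minimum at $0$. For deterministic $g_1,\dots,g_d\in\mathcal G$ consider the penalised likelihood estimator
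\[
\wA:=\argmin_{A\in\R^{d\times d}}\Big\{\frac1T\int_0^T(AX_t)^\top dX_t+\frac1{2T}\int_0^T|AX_t|^2dt+\sum_{i=1}^dg_i(A^\top e_i)\Big\}.
\]
The choice $g_i=\lambda\|\cdot\|_1$ gives the Lasso of \cite{GM19,CMP20}, and $g_i=0$ gives $\wA_{\rm ML}$. Ridge and elastic net penalties, sign constraints and an unpenalised diagonal are also covered.

The problem separates over rows. Fix $i$ and write $g=g_i$, $a=A_0^\top e_i$ and $\hat a=\wA^\top e_i$. With $\ep:=T^{-1}\int_0^TX_t\,dW^i_t$, the error $\hat v=\hat a-a$ is
\begin{equation} \label{row}
\hat v=\argmin_{v\in\R^d}\Big\{\tfrac12v^\top\wC v+\ep^\top v+g(a+v)\Big\}.
\end{equation}
We put $\hat z:=-\wC\hat v-\ep\in\partial g(\hat a)$. The following consequence of strong monotonicity of the subdifferential will be used repeatedly.

\begin{lem} \label{basic}
Let $\Theta:\R^d\to\R$ be $m$-strongly convex, let $g\in\mathcal G$, and let $v$ minimise $\Theta+g(a+\cdot)$. If $s\in\partial\Theta(v')+\partial g(a+v')$, then $|v-v'|\le|s|/m$. In particular, $|a+v|\le|s|/m$ for every $s\in\partial\Theta(-a)$.
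\end{lem}

For deterministic $v$, the residual $dX^i_t+(a+v)^\top X_t\,dt$ has spectral density
\[
Q(\omega,v):=|e_i+R(\omega)^\top v|^2=1+2v^\top G(\omega)e_i+v^\top F(\omega)v .
\]
Let $\chi,q:\R\to[0,\infty)$ be bounded and continuous with $q\not\equiv0$. Set $\gamma:=1/(1+\chi)$ and
\begin{equation} \label{param}
\Gamma:=\int\gamma F\,d\nu, \qquad \mu:=\int(1-\gamma)Ge_i\,d\nu, \qquad \Lambda:=\int q\gamma^2F\,d\nu .
\end{equation}
The \emph{Gaussian comparison model} is
\begin{equation} \label{comp}
v^\circ:=\argmin_{v\in\R^d}\Big\{\tfrac12v^\top\Gamma v-(\mu+\zeta)^\top v+g(a+v)\Big\}, \qquad \zeta\sim\mathcal N(0,\Lambda/T).
\end{equation}
The map $\zeta\mapsto v^\circ$ is Lipschitz and is the gradient of a convex function. Its Jacobian $J^\circ$ exists almost surely and satisfies $0\preceq J^\circ\preceq\Gamma^{-1}$. We put $a^\circ:=a+v^\circ$ and $z^\circ:=\mu+\zeta-\Gamma v^\circ\in\partial g(a^\circ)$. The \emph{fixed point equations} are
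\begin{equation} \label{FP}
q(\omega)=\E\,Q(\omega,v^\circ), \qquad \chi(\omega)=\frac1T\tr\big(F(\omega)\,\E J^\circ\big), \qquad \omega\in\R .
\end{equation}

\begin{prop} \label{exist}
Under (H), the system \eqref{FP} has exactly one solution $(\chi,q)$. Both functions are even and continuously differentiable, and
\begin{equation} \label{apriori}
\chi+|q-1|+|\chi'|+|q'|\le C\varpi, \qquad cI\preceq\Gamma,\Lambda\preceq CI, \qquad \E|v^\circ|^2\le C .
\end{equation}
\end{prop}

\begin{proof} See Section \ref{sec6.1}. \end{proof}

From now on $(\chi,q)$ denotes this solution. Formally, $\chi=0$ and $q=1$ give $\Gamma=\Lambda=C_\infty$ and $\mu=0$, which is the fixed dimensional theory. The vector $\mu$ is the feedback bias. It comes from the cross term $2v^\top Ge_i$ in $Q$, which would be absent if the noise were independent of $X$.

\section{Concentration bounds for the stochastic terms} \label{sec3}

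\subsection{Eigenvalue bounds and passage to the frequency domain}

For $k\ge1$ put
\[
\omega_k:=\frac{(2k-1)\pi}T, \qquad w_k:=\frac1{\sqrt T}\int_0^Te^{-\ii\omega_kt}\,dW_t .
\]
The $w_k$ are independent standard complex Gaussian vectors. We write $R_k=R(\omega_k)$, and likewise $F_k,G_k,\chi_k,q_k,\gamma_k$. For $k\ge0$ let $\kappa_k:=(1+k/T)^{-1}$. Then $c\kappa_k^2\le\varpi(\omega_k)\le C\kappa_k^2$, and $\sum_{k\geq 0}\kappa_k^{r}\le CT$ for $r\ge7/4$. For $0\le j\le\infty$ define
\[
\tC_j:=\frac2T\sum_{k=1}^j\re\big(R_kw_k(R_kw_k)^*\big), \qquad
\tilde\ep_j:=\frac2T\sum_{k=1}^j\re\big(R_kw_k\overline{w_k^i}\big)-\frac12e_i .
\]

\begin{lem} \label{eig}
Let $n:=\lceil6KT\rceil$. The variables $\|\wC\|_{\op}$, $\|\wC^{-1}\|_{\op}$, $\|\tC_j\|_{\op}$, $|\tilde\ep_j|$ and, for $j\ge n$, $\|\tC_j^{-1}\|_{\op}$ are $O_*(1)$, uniformly in $j$.
\end{lem}

\begin{proof}
Let $N$ be $\wC$ or $\tC_j$ with $j\ge n$, and let $|x|=1$. Then $x^\top Nx$ has the law of $T^{-1}\sum_l\lambda_l\eta_l^2$, where the $\eta_l$ are independent standard normal variables. We claim that $0\le\lambda_l\le C$, that $\sum_l\lambda_l\le CT$, and that at least $n$ of the $\lambda_l$ exceed $c$.

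For $\tC_j$ the $\lambda_l$ are the numbers $x^\top F_kx$, each taken twice, and the claim follows from \eqref{FG}. For $\wC$ they are the eigenvalues of the form $\phi\mapsto\int x^\top Fx\,|\hat\phi|^2d\nu$ on $L^2[0,T]$, whose trace is $Tx^\top C_\infty x$. If $\phi$ has norm one and lies in the span of $\sin(\pi lt/T)$, $1\le l\le n$, then Jensen's inequality gives
\[
\int\varpi|\hat\phi|^2d\nu\ge\big(1+\|\phi'\|^2_{L^2[0,T]}\big)^{-1}\ge\big(1+(\pi n/T)^2\big)^{-1}.
\]
The claim follows by the min-max principle.

The upper bounds give $\E\exp(cTx^\top Nx)\le e^{CT}$. A $\frac14$-net of the sphere then yields $\P(\|N\|_{\op}>t)\le e^{CT-cTt}$. The lower bound gives $\P(x^\top Nx\le4s)\le(Cs)^{n/2}$. If $\lambda_{\min}(N)\le s$ and $\|N\|_{\op}\le1/s$, then some point $x$ of an $s$-net of the sphere satisfies $x^\top Nx\le4s$. Since $d\le n/6$, we obtain for $s\le c$ that
\[
\P(\lambda_{\min}(N)\le s)\le(3/s)^d(Cs)^{n/2}+e^{CT-cT/s}\le2s^T .
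\]
This proves the matrix bounds; for $j<n$ we use $\tC_j\preceq\tC_n$.

Finally, $\E\tilde\ep_j=\frac2T\sum_{k\le j}G_ke_i-\frac12e_i$ is bounded, and $\E|\tilde\ep_j-\E\tilde\ep_j|^2\le CT^{-2}\sum_kd\kappa_k^2\le C$. Equivalence of moments completes the proof. The same bounds show that both series converge in every $L^p$.
\end{proof}

Let $\tilde v$ be defined by \eqref{row} with $(\tC_\infty,\tilde\ep_\infty)$ in place of $(\wC,\ep)$, and put $\tilde z:=-\tC_\infty\tilde v-\tilde\ep_\infty$. Lemmas \ref{basic} and \ref{eig} give $|\tilde v|=O_*(1)$.

\begin{prop} \label{fourier}
We have $|\hat v-\tilde v|+|\hat z-\tilde z|=O_*(T^{-1/2})$.
\end{prop}

\begin{proof}
By Lemmas \ref{basic} and \ref{eig}, it suffices to show that $|\ep-\tilde\ep_\infty|$ and $|(\wC-\tC_\infty)\tilde v|$ are $O_*(T^{-1/2})$. On $[0,T]^2$ consider the kernels
\[
\mathsf k(t,s):=e^{-(t-s)A_0}1_{\{s<t\}}, \qquad
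\tilde{\mathsf k}(t,s):=\mathsf k(t,s)-e^{-tA_0}(I+e^{-TA_0})^{-1}e^{-(T-s)A_0}.
\]
The second is the antiperiodic extension of $\tau\mapsto(I+e^{-TA_0})^{-1}e^{-\tau A_0}$, $\tau\in(0,T)$, evaluated at $t-s$. Its Fourier series is $\frac2T\sum_{k\ge1}\re(R_ke^{\ii\omega_k(t-s)})$. Therefore
\[
\tX_t:=\int_0^T\tilde{\mathsf k}(t,s)\,dW_s=\frac2{\sqrt T}\sum_{k\ge1}\re\big(e^{\ii\omega_kt}R_kw_k\big), \qquad \tC_\infty=\frac1T\int_0^T\tX_t\tX_t^\top dt,
\]
and $U_t:=X_t-\tX_t=e^{-tA_0}(X_0-\tX_0)$.

Write $I_2(\mathsf k)$ for the double Wiener--It\^o integral of $\mathsf k(t,s)$ against $dW_s\,dW^i_t$. Then
\[
T\ep=\int_0^Te^{-tA_0}X_0\,dW^i_t+I_2(\mathsf k), \qquad I_2(\tilde{\mathsf k})=T(\tilde\ep_\infty-\E\tilde\ep_\infty).
\]
The integral involving $X_0$ and the variable $I_2(\mathsf k-\tilde{\mathsf k})$ both have second moment at most $Cd$. Comparing a Riemann sum with the second integral in \eqref{ident} gives $|\E\tilde\ep_\infty|\le C/T$. Hence $|\ep-\tilde\ep_\infty|=O_*(T^{-1/2})$.

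Multiplying the $w_k$ by independent random signs preserves their joint law and leaves $\tC_\infty$ and $\tilde v$ unchanged. For a deterministic matrix $B$, it turns $\tilde v^\top B\tX_t$ into a Rademacher series whose squared coefficients sum to at most $2\tilde v^\top B\tC_\infty B^\top\tilde v$. Khintchine's inequality gives $\tilde v^\top B\tX_t=O_*(\|B\|_{\op})$. Since $X_0$ is independent of $\tilde v$, we also have $\tilde v^\top BX_0=O_*(\|B\|_{\op})$. Now
\[
(\wC-\tC_\infty)\tilde v=\frac1T\int_0^T\big(X_t\,U_t^\top\tilde v+U_t\,\tX_t^\top\tilde v\big)\,dt,
\]
and the norm of the integrand is $O_*(\sqrt d\,e^{-t/K})$. This completes the proof.
\end{proof}

\subsection{Deviation bounds for perturbed problems}

Identify $\CC$ with $\R^2$ and put $y_k(v):=\sqrt2\,(w_k^i+v^\top R_kw_k)$. For fixed $v$ this is an $\mathcal N(0,Q(\omega_k,v)I_2)$ vector. Let $\xi\sim\mathcal N(0,I)$ be independent of the $w_k$. A \emph{problem of level $j$} with data $(P,\Sigma,g)$ is the random function
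\begin{equation} \label{level}
H(v)=\frac1{2T}\sum_{k=1}^j|y_k(v)|^2+P(v)+g(a+v)-\zeta^\top v, \qquad \zeta=\Sigma^{1/2}\xi/\sqrt T .
\end{equation}
Here $0\le j<\infty$, and the data are deterministic and satisfy the following conditions:
\begin{itemize}
\item $g\in\mathcal G$ and $c\kappa_jI\preceq\Sigma\preceq CI$;
\item $P:\R^d\to\R$ is $c\kappa_j$-strongly convex, and its subgradients at $v$ have norm at most $C(1+|v|)$.
\end{itemize}
Up to a constant, the first term of \eqref{level} equals $\frac12v^\top\tC_jv+(\tilde\ep_j+\frac12e_i)^\top v$. Thus $H$ is $m$-strongly convex with $m:=\lambda_{\min}(\tC_j)+c\kappa_j$.

Let $M$ be the convex conjugate of $v\mapsto H(v)+\zeta^\top v$. It is independent of $\zeta$, and $\nabla M$ is $m^{-1}$-Lipschitz. We have $\min H=-M(\zeta)$, and the minimiser is $v=\nabla M(\zeta)$. Put $J:=\nabla^2M(\zeta)$, which exists almost surely. For two problems $H,H'$, possibly of different levels, define
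\[
\dist(H,H'):=\sup_{\psi\in\Psi}|\E\psi(v)-\E\psi(v')|+\sup_{B\in\mathcal B}\frac1T\big|\tr\big(B(\E J-\E J')\big)\big| .
\]

\begin{lem} \label{reg}
Let $H$ be a problem of level $j$, and let $B\in\mathcal B$, $\psi\in\Psi$ and $\theta\in[0,1]$.
\begin{itemize}
\item[(i)] The variables $m^{-1}$, $|v|$ and $\|J\|_{\op}$ are $O_*(1)$.
\item[(ii)] $\Var\big(\tr(BJ)/T\big)\le C/(T\kappa_j)$.
\item[(iii)] If $H'$ also has level $j$, then $\dist(H,H')\le C\kappa_j^{-1/2}\big(\|v-v'\|_{L^2}+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\op}\big)$.
\item[(iv)] If $H^\theta$ has data $(P+\theta\psi,\Sigma+\theta B,g)$, then $\dist(H^\theta,H)\le C\theta/\kappa_j$ and
\[
\Big|\E\min H^\theta-\E\min H-\theta\Big(\E\psi(v)-\frac{\tr(B\,\E J)}{2T}\Big)\Big|\le\frac{C\theta^2}{\kappa_j}.
\]
For $B=0$ the last bound can be replaced by $C\theta^2$.
\end{itemize}
\end{lem}

\begin{proof}
(i) For $j<n$ we have $\kappa_j\ge c$, and for $j\ge n$ Lemma \ref{eig} applies. This bounds $m^{-1}$ and $\|J\|_{\op}$. Lemma \ref{basic} then bounds $|v|$.

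(ii) The gradient in $v$ of the first term of \eqref{level} is $\frac{\sqrt2}T\sum_{k\le j}\re(R_kw_k\overline{y_k(v)})$. Differentiate it at fixed $v$ in a direction $(\dot w_k)$ with $\sum_k|\dot w_k|^2=1$. Since $\sum_{k\le j}R_kw_k(R_kw_k)^*\preceq T\tC_j$, the Cauchy--Schwarz inequality bounds the derivative by
\[
\frac CT\Big(\sum_{k\le j}\kappa_k^2|w_k^i|^2+Tv^\top\tC_jv\Big)^{1/2}+\frac CT\big(T\|\tC_j\|_{\op}\big)^{1/2}(1+|v|)=O_*(T^{-1/2}).
\]
By Lemma \ref{basic}, the minimiser is a locally Lipschitz function of $(w_1,\dots,w_j,\xi)$ whose derivative has operator norm $O_*(T^{-1/2})$.

Put $S=\Sigma^{1/2}$ and $\phi=S^{-1}Bv$. Then $\nabla_\xi\phi=S^{-1}BJS/\sqrt T$. Applying \eqref{stein2} conditionally on the $w_k$, we obtain
\[
\E\Big[\Big(\frac{\xi^\top\phi}{\sqrt T}-\frac{\tr(BJ)}T\Big)^2\Big]=\frac{\E|\phi|^2}T+\frac{\E\tr(BJBJ)}{T^2}\le\frac C{T\kappa_j}.
\]
Since $|\xi|=O_*(\sqrt T)$, the gradient of $\xi^\top\phi/\sqrt T$ in all the Gaussian variables has norm $O_*((T\kappa_j)^{-1/2})$. The Poincar\'e inequality gives (ii).

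(iii) The first supremum in $\dist$ is at most $C\|v-v'\|_{L^2}$. Integration by parts gives $\sqrt T\,\E[v\xi^\top]=\E[J]S$, so that
\[
(\E J-\E J')S=\sqrt T\,\E[(v-v')\xi^\top]+\E[J'](S'-S).
\]
Bessel's inequality gives $\|\E[(v-v')\xi^\top]\|_2\le\|v-v'\|_{L^2}$. It remains to use $\|\E J'\|_2\le C\sqrt d$, $\|B\|_2\le\sqrt d$ and $d\le KT$.

(iv) The matrix $S_\theta=(\Sigma+\theta B)^{1/2}$ satisfies $\|S_\theta-S\|_{\op}\le C\theta\kappa_j^{-1/2}$. By Lemma \ref{basic}, $|v^\theta-v|=O_*(\theta\kappa_j^{-1/2})$, and $|v^\theta-v|=O_*(\theta)$ if $B=0$. Part (iii) gives the bound on $\dist$. By the envelope theorem, integration by parts and $S_\theta\dot S_\theta+\dot S_\theta S_\theta=B$,
\[
\frac d{d\theta}\E\min H^\theta=\E\psi(v^\theta)-\frac{\E[\xi^\top\dot S_\theta v^\theta]}{\sqrt T}=\E\psi(v^\theta)-\frac{\tr(B\,\E J^\theta)}{2T}.
\]
Integrating in $\theta$ completes the proof.
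\end{proof}

\section{Exact asymptotics for the Lasso and maximum likelihood estimators} \label{sec4}

\subsection{Properties of the Lasso and other penalised estimators}

The following theorem is our main result. Its constants do not depend on the row or on the penalty. For the Lasso they are therefore uniform in $\lambda\ge0$.

\begin{theo} \label{main}
Assume (H) and $T\ge T_0$. Fix a row $i$ and a penalty $g\in\mathcal G$, and let $v^\circ$ be given by \eqref{param}--\eqref{FP}. Then
\begin{equation} \label{convex}
\sup_{\psi\in\Psi}\big|\E\psi(\hat v)-\E\psi(v^\circ)\big|\le CT^{-1/8}.
\end{equation}
Moreover, there is a coupling of $\hat v$ and $v^\circ$ such that
\begin{equation} \label{W2}
\E|\hat v-v^\circ|^2\le CT^{-1/8}.
\end{equation}
\end{theo}

\begin{proof} See Sections \ref{sec6.2} and \ref{sec6.3}. \end{proof}

We now average over the rows, which we indicate by a subscript $(i)$.

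\begin{cor} \label{losses}
Assume (H), $T\ge T_0$ and $g_1,\dots,g_d\in\mathcal G$. Let $\ell(v)$ be $|v|^2$, $d^{-1/2}\|v\|_1$ or $v^\top C_\infty v$. Then
\[
\E\Big|\frac1d\sum_{i=1}^d\ell(\hat v_{(i)})-\frac1d\sum_{i=1}^d\E\,\ell(v^\circ_{(i)})\Big|\le CT^{-1/16}.
\]
\end{cor}

The first average equals $d^{-1}\|\wA-A_0\|_2^2$, $d^{-3/2}\|\wA-A_0\|_1$ and the prediction loss $d^{-1}\|(\wA-A_0)C_\infty^{1/2}\|_2^2$, respectively.

\begin{proof}
We have $|\ell(x)-\ell(y)|\le C(1+|x|+|y|)|x-y|$. Hence \eqref{W2} gives $\E|\ell(\hat v)-\ell(v^\circ)|\le CT^{-1/16}$ for each row. By \eqref{apriori}, $v^\circ$ is a $CT^{-1/2}$-Lipschitz function of a standard Gaussian vector, so $\Var\ell(v^\circ)\le C/T$. The triangle inequality completes the proof.
\end{proof}

The support is not a continuous function of the estimator, so it needs an additional argument. As in the regression case \cite{MM21,CMW23}, this argument uses the subgradient $\hat z$.

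\begin{theo} \label{support}
Assume (H) and $T\ge T_0$, and let $g=\lambda\|\cdot\|_1$ with $\lambda>0$. Under the coupling in \eqref{W2},
\[
\E\,\#\big(\supp(\hat a)\,\triangle\,\supp(a^\circ)\big)\le CT^{23/24}.
\]
If $\lambda\le KT^{-1/2}$, then also $\E|v^\circ|^2\ge cd/T$ and $\P(a^\circ_l\ne0)\ge c$ for every coordinate $l$.
\end{theo}

\begin{proof} See Section \ref{sec6.4}. \end{proof}

Suppose that $d\ge T/K$ and $\lambda\le KT^{-1/2}$. The squared error per row is then of order one, so Corollary \ref{losses} gives the Frobenius loss of the Lasso up to a factor tending to one in probability. Theorem \ref{support} gives the expected numbers of true and false selections in $\wA$ up to $o(d^2)$. In particular, if a fixed proportion of the entries of $A_0$ vanish, the expected number of false selections is of order $d^2$.

\subsection{Properties of the maximum likelihood estimator}

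Least squares is unbiased when the design is independent of the noise. In the present model its bias is of order one per row, for every drift satisfying (H), as soon as $d/T$ is bounded away from zero.

\begin{cor} \label{mle}
Assume (H), $T\ge T_0$ and $g=0$. Then $\chi$ and $\Gamma$ do not depend on the row, and $\Gamma$ is the unique positive definite solution of
\begin{equation} \label{mleFP}
\Gamma=\int\frac{F}{1+T^{-1}\tr(F\Gamma^{-1})}\,d\nu .
\end{equation}
The matrix $\bar A:=A_0+\big(\int(1-\gamma)G^\top d\nu\big)\Gamma^{-1}$ satisfies
\[
\frac1d\|\E\wA_{\rm ML}-\bar A\|_2^2\le CT^{-1/4}, \qquad \bar A\Gamma+\Gamma\bar A^\top=I,
\]
and
\[
\Gamma\preceq C_\infty-\frac{cd}TI, \qquad \frac1d\tr(\bar A-A_0)\ge\frac{cd}T .
\]
\end{cor}

Thus the estimator is centred, asymptotically, at a drift whose invariant covariance $\Gamma$ is smaller than the true one in every direction.

\begin{proof}
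For $g=0$ we have $v^\circ=\Gamma^{-1}(\mu+\zeta)$ and $J^\circ=\Gamma^{-1}$, which gives \eqref{mleFP}. Let $\Gamma_1,\Gamma_2$ be two solutions, with associated functions $\chi^{(1)},\chi^{(2)}$, and let $t$ be minimal with $\Gamma_1\preceq t\Gamma_2$. If $t>1$, then $1+\chi^{(1)}>(1+\chi^{(2)})/t$. This gives $\Gamma_1\prec t\Gamma_2$, a contradiction. By symmetry $\Gamma_1=\Gamma_2$.

The $i$th row of $\bar A$ is $\E a^\circ$, so the first bound is \eqref{convex} for linear $\psi$. The Lyapunov equation follows from \eqref{ident}. Since $\Gamma\preceq CI$, we have $\chi\ge c\varpi d/T$, and hence $C_\infty-\Gamma=\int(1-\gamma)F\,d\nu\succeq c(d/T)I$. Finally, the Lyapunov equations for $\bar A$ and $A_0$ give $2\tr(\bar A-A_0)=\tr(\Gamma^{-1}-C_\infty^{-1})\ge cd^2/T$.
\end{proof}

\section{Examples} \label{sec5}

We illustrate the results by two explicit computations. The parameters $\alpha,\beta>0$ are fixed and $\delta:=d/T$ is bounded.

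\paragraph{Maximum likelihood for $A_0=\alpha I$.}
Here $F=(\omega^2+\alpha^2)^{-1}I$ and $G=\alpha F$. Equation \eqref{mleFP} is solved by
\[
\Gamma=\frac1{2b}I, \qquad 1+\chi=\frac{\omega^2+b^2}{\omega^2+\alpha^2}, \qquad b:=\delta+\sqrt{\alpha^2+\delta^2},
\]
and $\bar A=bI$. Put $\tau:=\E|v^\circ-\E v^\circ|^2$. Then $q=(\omega^2+b^2+\tau)/(\omega^2+\alpha^2)$ and $\Lambda=\big(\frac1{2b}+\frac\tau{4b^3}\big)I$. It follows that $\tau=\delta(2b+\tau/b)$. Corollary \ref{losses} yields
\[
\frac1d\|\wA_{\rm ML}-A_0\|_2^2=(b-\alpha)^2+\frac{2b^2\delta}{\sqrt{\alpha^2+\delta^2}}+O_\P(T^{-1/16}).
\]
The main term behaves like the classical value $2\alpha\delta$ as $\delta\to0$ and like $12\delta^2$ as $\delta\to\infty$. It has no singularity at any finite $\delta$, and it equals $6+3\sqrt2$ at $\alpha=\delta=1$.

\paragraph{The Lasso for a non-reversible drift.}
Let $A_0=\alpha I+V$ with $V^\top=-V$ and $V^2=-\beta^2I$. Block diagonal choices of $V$ give examples in which fixed proportions of the entries are zero and non-zero. With $r:=\alpha^2+\beta^2+\omega^2$, direct computation gives $F=f_0I$ and $G=\alpha f_0I-f_1V$, where
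\[
f_0=\frac{r}{r^2-4\beta^2\omega^2}, \qquad f_1=\frac{r-2\omega^2}{r^2-4\beta^2\omega^2}.
\]
Hence $\Gamma$ and $\Lambda$ are scalars. The vector $a^\circ$ is obtained by soft thresholding, at level $\lambda/\Gamma$, the vector
\[
\frac1{2\Gamma}e_i+\vartheta\,V^\top e_i+\frac{\sqrt\Lambda}{\Gamma\sqrt T}\,\xi, \qquad \vartheta:=1+\frac1\Gamma\int(1-\gamma)f_1\,d\nu .
\]
Moreover, $\chi=f_0\,\E\|a^\circ\|_0/(T\Gamma)$. The system \eqref{FP} thus reduces to four scalar equations, for $\E\|a^\circ\|_0$, $\E|v^\circ|^2$, $\E[e_i^\top v^\circ]$ and $\E[e_i^\top Vv^\circ]$. In regression one thresholds the true parameter plus noise \cite{BM12}. Here the feedback first raises the diagonal entry from $\alpha$ to $1/(2\Gamma)$ and multiplies the interactions by $\vartheta$.

\section{Proofs} \label{sec6}

\subsection{Proof of Proposition \ref{exist}} \label{sec6.1}

\emph{Existence and bounds.} Let $\mathcal K$ be the set of triples $(\mathsf J,\mathsf m,\mathsf M)$ with $\mathsf m\in\R^d$ and symmetric matrices $\mathsf J\succeq0$, $\mathsf M\succeq\mathsf m\mathsf m^\top$. It is closed and convex and contains $0$. Each triple defines functions
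\[
\chi=\tr(F\mathsf J)/T, \qquad q=1+2\mathsf m^\top Ge_i+\tr(F\mathsf M)\ge Q(\cdot,\mathsf m)\ge0,
\]
and hence a model \eqref{comp}. Put $\mathcal T(\mathsf J,\mathsf m,\mathsf M):=(\E J^\circ,\E v^\circ,\E[v^\circ v^{\circ\top}])\in\mathcal K$. This map is continuous, because $\Gamma,\Lambda\succ0$ and $\E J^\circ=T\,\E[v^\circ\zeta^\top]\Lambda^{-1}$. Its fixed points correspond to the solutions of \eqref{FP}.

Suppose that $(\mathsf J,\mathsf m,\mathsf M)=t\,\mathcal T(\mathsf J,\mathsf m,\mathsf M)$ for some $t\in[0,1]$, and let $x=\tr(\mathsf J)/T$. By \eqref{FG}, $cx\varpi\le\chi\le Cx\varpi$. Since $\mathsf J\preceq\Gamma^{-1}$,
\[
\frac{cx}{2\sqrt{1+cx}}\le\int\frac\chi{1+\chi}\,d\nu=\frac{\tr(\Gamma\mathsf J)}T\le K .
\]
Thus $x\le C$, $\gamma\ge c$ and $cI\preceq\Gamma\preceq CI$.

Next, $0\in\partial g(0)$ implies $(a+v^\circ)^\top z^\circ\ge0$. Since $|a|+|\mu|\le C$, taking expectations gives
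\[
\E[v^{\circ\top}\Gamma v^\circ]\le C+C\,\E|v^\circ|+\E[\zeta^\top v^\circ].
\]
The function $\chi^\circ:=\tr(F\,\E J^\circ)/T$ satisfies $\chi^\circ\le C\varpi$ and $\chi=t\chi^\circ$. Integration by parts and the formula for $q$ give
\[
\E[\zeta^\top v^\circ]=\int q\gamma^2\chi^\circ d\nu\le C+C\,\E|v^\circ|+\int\gamma^2\chi\,\E[v^{\circ\top}Fv^\circ]\,d\nu .
\]
Because $\gamma-\gamma^2\chi=\gamma^2\ge c$, the last two displays imply $\E|v^\circ|^2\le C$.

All such triples therefore lie in a bounded set. Compose $\mathcal T$ with the radial retraction onto a larger ball. Brouwer's theorem gives a fixed point of the composition, and by the bound just proved it is a fixed point of $\mathcal T$. The estimates \eqref{apriori} follow from \eqref{FG}. For the lower bound on $\Lambda$ we use that $q(\omega)\ge\frac12$ when $|\omega|\ge C$.

\medskip\noindent
\emph{Uniqueness.} Consider two solutions, indexed by $r=1,2$, and omit the superscript $\circ$. Put $\sigma_r=\sqrt{q_r}$, $\beta_r=\sigma_r\gamma_r$ and $u_r=e_i+R^\top v_r$. Choose $(\zeta_1,\zeta_2)$ jointly Gaussian with $\E[\zeta_1\zeta_2^\top]=T^{-1}\int\beta_1\beta_2F\,d\nu$. Let $\rho:=\E\re(u_1^*u_2)$, so that $\rho\le\sigma_1\sigma_2$.

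We have $\Gamma_rv_r-\mu_r=\int\gamma_r(Fv_r+Ge_i)\,d\nu-\frac12e_i$ and $(v_1-v_2)^\top(Fv_r+Ge_i)=\re((u_1-u_2)^*u_r)$. Hence
\[
\E\big[(v_1-v_2)^\top(\Gamma_1v_1-\mu_1-\Gamma_2v_2+\mu_2)\big]
=\int\big[(\gamma_1+\gamma_2)(\sigma_1\sigma_2-\rho)+(\beta_1-\beta_2)(\sigma_1-\sigma_2)\big]d\nu .
\]
Integration by parts and the identity $\beta_r\chi_r=\sigma_r-\beta_r$ give
\[
\E\big[(v_1-v_2)^\top(\zeta_1-\zeta_2)\big]=\int\big[(\beta_1-\beta_2)(\sigma_1-\sigma_2)-(\beta_1-\beta_2)^2\big]d\nu .
\]
By monotonicity of $\partial g$, the first expectation is at most the second. Therefore
\[
\int\big[(\gamma_1+\gamma_2)(\sigma_1\sigma_2-\rho)+(\beta_1-\beta_2)^2\big]d\nu\le0 ,
\]
so $\beta_1=\beta_2$ and $\rho=\sigma_1\sigma_2$.

Fix $\omega\ne0$. Since $(\ii\omega I+A_0^\top)u_r=\ii\omega e_i+a+v_r$, we have $\sigma_r(\omega)>0$. Equality in the Cauchy--Schwarz inequality gives $u_1=su_2$ almost surely for some real $s>0$. Comparing imaginary parts in the preceding identity shows that $s=1$. Thus $q_1=q_2$, and $\beta_1=\beta_2$ gives $\chi_1=\chi_2$. \qed

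\subsection{Exchange of one frequency} \label{sec6.2}

For $j\ge0$ define
\[
P_j(v):=\frac12\int_{|\omega|>2\pi j/T}\gamma\,\big(Q(\cdot,v)-1\big)\,d\nu-\frac12e_i^\top v, \qquad
\Lambda_j:=\int_{|\omega|>2\pi j/T}q\gamma^2F\,d\nu .
\]
By \eqref{FG} and \eqref{apriori}, the triple $(P_j,\Lambda_j,g)$ defines a problem $H_j$ of level $j$. Denote its minimiser by $v_j$ and put $\Phi_j:=\E\min H_j$. By \eqref{ident}, $H_0$ is the comparison model \eqref{comp}, so $v_0=v^\circ$. For fixed $d$ and $T$, Lemmas \ref{basic} and \ref{eig} show that $v_j\to\tilde v$ in $L^2$ as $j\to\infty$.

A \emph{modification} is a choice of $\theta\in[0,1]$, $\psi\in\Psi$, $B\in\mathcal B$ and $g'\in\mathcal G$. It defines, for every $j$, a problem $H'_j$ of level $j$ with data $(P_j+\theta\psi,\Lambda_j+\theta B,g')$. Put $\Phi'_j:=\E\min H'_j$.

\begin{lem} \label{step}
For every modification and every $k\ge1$,
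\[
\Big|\Phi'_k-\Phi'_{k-1}-\frac{\gamma_k+q_k\gamma_k^2\chi_k}T\Big|\le\frac CT\Big(\kappa_k^{7/4}T^{-1/4}+\kappa_k^4\,\dist(H'_{k-1},H_0)^2\Big).
\]
\end{lem}

\begin{proof}
Let $H^-$ be $H'_k$ without the term $|y_k|^2/(2T)$. It is a problem of level $k-1$ and is independent of $w_k$. In this proof $v,J,M,m,\zeta$ refer to $H^-$. Put
\[
\Phi^-:=\E\min H^-, \qquad q^-:=\E\,Q(\omega_k,v), \qquad \chi^-:=\tr(F_k\,\E J)/T .
\]

\emph{Step 1: adding the Gaussian surrogate.} The band $I_k:=\{2\pi(k-1)/T<|\omega|\le2\pi k/T\}$ has $\nu$-measure $2/T$. The problem $H'_{k-1}$ is obtained from $H^-$ by adding $\frac12\int_{I_k}\gamma(Q-1)\,d\nu$ to $P$ and $\int_{I_k}q\gamma^2F\,d\nu$ to $\Sigma$. This is a perturbation as in Lemma \ref{reg}(iv), of size $C\kappa_k^2/T$. Hence $\dist(H^-,H'_{k-1})\le C/T$ and
\[
\Phi'_{k-1}-\Phi^-=\frac12\int_{I_k}\Big[\gamma\big(\E\,Q(\cdot,v)-1\big)-q\gamma^2\frac{\tr(F\,\E J)}T\Big]d\nu+O(\kappa_k^3T^{-2}).
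\]
The integrand is even and its derivative is bounded by $C\varpi$. Therefore
\begin{equation} \label{s1}
T(\Phi'_{k-1}-\Phi^-)=\gamma_k(q^--1)-q_k\gamma_k^2\chi^-+O(\kappa_k^2/T).
\end{equation}

\emph{Step 2: adding the observation.} Let $y:=y_k(v)$, and let $Y\in\R^{2\times d}$ be the linear part of the affine map $y_k$. We have $\E|y|^2=2q^-$, $|y|=O_*(1)$ and $\|Y\|_{\op}^2=O_*(\kappa_k^2T)$. Write $\frac12|y_k|^2=\max_{u\in\R^2}(u^\top y_k-\frac12|u|^2)$. Fenchel duality gives
\[
T(\min H'_k-\min H^-)=\max_{u\in\R^2}\Big\{u^\top y-\tfrac12|u|^2-D(u)\Big\},
\]
where
\[
D(u):=T\big(M(\zeta+h)-M(\zeta)-h^\top\nabla M(\zeta)\big), \qquad h:=-Y^\top u/T .
\]
The function $D$ is convex and non-negative with $D(0)=0$, so the maximiser satisfies $|u|\le|y|$. The same holds if $D(u)$ is replaced by $\frac12\chi^-|u|^2$. Put $\Delta(u):=D(u)-\frac12\chi^-|u|^2$ and $Z_\rho:=\sup_{|u|\le\rho}|\Delta(u)|$. Then
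\begin{equation} \label{cav}
\Big|T(\min H'_k-\min H^-)-\frac{|y|^2}{2(1+\chi^-)}\Big|\le Z_{|y|}.
\end{equation}

We claim that, for every fixed $u$,
\begin{equation} \label{point}
\|\Delta(u)\|_{L^2}\le C\kappa_k^2(T\kappa_k)^{-1/2}(1+|u|)^4 .
\end{equation}
If $|u|^2\|F_k\|_{\op}>T$, this follows from $0\le D(u)\le\|Y\|_{\op}^2|u|^2/(2Tm)$ and $\chi^-\le C\kappa_k^2$. Suppose that $0<|u|^2\|F_k\|_{\op}\le T$. The vector $h$ is $\mathcal N(0,|u|^2F_k/T^2)$ and is independent of $H^-$. Let $\E_h$ denote expectation in $h$. The Poincar\'e inequality gives
\[
\E_h\big(D(u)-\E_hD(u)\big)^2\le|u|^2\|F_k\|_{\op}\,m^{-2}\,\E|h|^2\le Cm^{-2}\kappa_k^4|u|^4/T .
\]
Integration by parts gives
\[
\E_hD(u)=\frac{|u|^2}2\int_0^1\E_h\Big[\frac1T\tr\big(F_k\nabla^2M(\zeta+\sqrt r\,h)\big)\Big]dr .
\]
The variable in square brackets has the law of $\tr(F_kJ_r)/T$, where $J_r$ belongs to the problem obtained from $H^-$ by adding $r|u|^2F_k/T$ to $\Sigma$. By Lemma \ref{reg}(ii), its standard deviation is at most $C\kappa_k^2(T\kappa_k)^{-1/2}$. By Lemma \ref{reg}(iv), its mean differs from $\chi^-$ by at most $C\kappa_k^3|u|^2/T$. Jensen's inequality now proves \eqref{point}.

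On the disc of radius $\rho\ge1$, the function $\Delta$ is Lipschitz with constant
\[
L_\rho:=\rho\big(\|Y\|_{\op}^2/(Tm)+\chi^-\big)=O_*(\kappa_k^2\rho).
\]
Since $\Delta(0)=0$, we have $Z_\rho\le L_\rho\rho$. Thus $|\Delta|\ge Z_\rho/2$ on a part of the disc of area at least $c(Z_\rho/L_\rho)^2$, which gives
\[
Z_\rho^4\le CL_\rho^2\int_{|u|\le\rho}\Delta(u)^2du .
\]
By \eqref{point} and the Cauchy--Schwarz inequality, $\|Z_\rho\|_{L^2}\le C\kappa_k^2(T\kappa_k)^{-1/4}\rho^3$. Since $\E|y|^{10}\le C$, it follows that
\[
\E Z_{|y|}\le\sum_{\rho=1}^\infty\|Z_\rho\|_{L^2}\,\P(|y|\ge\rho-1)^{1/2}\le C\kappa_k^{7/4}T^{-1/4}.
\]
Taking expectations in \eqref{cav}, we obtain
\begin{equation} \label{s2}
T(\Phi'_k-\Phi^-)=\frac{q^-}{1+\chi^-}+O(\kappa_k^{7/4}T^{-1/4}).
\end{equation}

\emph{Step 3: cancellation of the first order terms.} Subtracting \eqref{s1} from \eqref{s2} and rearranging gives
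\[
T(\Phi'_k-\Phi'_{k-1})=\gamma_k+q_k\gamma_k^2\chi_k+\gamma_k(\chi^--\chi_k)\Big(\frac{q_k}{1+\chi_k}-\frac{q^-}{1+\chi^-}\Big)+O(\kappa_k^{7/4}T^{-1/4}).
\]
We have $(Q(\omega_k,\cdot)-1)/(C\kappa_k^2)\in\Psi$ and $F_k/(C\kappa_k^2)\in\mathcal B$. The fixed point equations \eqref{FP} therefore imply
\[
|q^--q_k|+|\chi^--\chi_k|\le C\kappa_k^2\,\dist(H^-,H_0)\le C\kappa_k^2\big(\dist(H'_{k-1},H_0)+T^{-1}\big).
\]
The product term in the preceding display is bounded by a constant times the square of this quantity. This proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{main}} \label{sec6.3}

Put
\[
p_j:=\dist(H_j,H_0), \qquad \mathcal R_j:=T^{-1/4}+\frac1T\sum_{k=1}^j\kappa_k^4\,p_{k-1}^2 .
\]
Lemma \ref{reg}(i) gives $p_j\le C$. Consider a modification satisfying
\begin{equation} \label{small}
\dist(H'_k,H_k)\le C\theta/\kappa_k \qquad\text{for all }k\ge0 .
\end{equation}
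Apply Lemma \ref{step} to this modification and to the trivial one, subtract, and sum over $k\le j$. Since $\dist(H'_{k-1},H_0)\le p_{k-1}+C\theta/\kappa_k$ and $\sum_k\kappa_k^{7/4}\le CT$, we obtain
\begin{equation} \label{tele}
\big|(\Phi'_j-\Phi_j)-(\Phi'_0-\Phi_0)\big|\le C(\mathcal R_j+\theta^2).
\end{equation}

By Lemma \ref{reg}(iv), condition \eqref{small} holds whenever $g'=g$. The same lemma expands both differences in \eqref{tele} to first order in $\theta$. Taking first $B=0$ and then $\psi=0$, we find
\[
\theta p_j\le C_1\big(\mathcal R_j+\theta^2/\kappa_j\big), \qquad 0\le\theta\le1,
\]
where $C_1$ depends only on $K$ and may be assumed to exceed $\sup_jp_j$. The choice $\theta=\kappa_jp_j/(2C_1)$ gives $p_j^2\le4C_1^2\mathcal R_j/\kappa_j$. Consequently $\mathcal R_{j+1}\le(1+C\kappa_j^3/T)\mathcal R_j$, and therefore
\begin{equation} \label{gron}
\sup_j\mathcal R_j\le CT^{-1/4}.
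\end{equation}

Now use \eqref{tele} with $B=0$, $g'=g$ and $\theta=T^{-1/8}$. The last assertion of Lemma \ref{reg}(iv) gives $|\E\psi(v_j)-\E\psi(v^\circ)|\le CT^{-1/8}$, uniformly in $j$ and $\psi\in\Psi$. Letting $j\to\infty$ and applying Proposition \ref{fourier} proves \eqref{convex}.

For \eqref{W2}, let $V$ be the projection of $v^\circ$ onto the centred ball of radius $\rho:=\E|v^\circ|\le C$. The Poincar\'e inequality gives $\E|V-v^\circ|^2\le\Var|v^\circ|\le C/T$. Hence \eqref{convex} also holds with $V$ in place of $v^\circ$. By Kantorovich duality \cite[Theorem 1.3 and Section 2.1]{V03},
\[
\max_{\text{couplings}}\E[\hat v^\top V]=\inf\big\{\E\psi(\hat v)+\E\varphi(V)\big\},
\]
where the infimum is over integrable pairs with $\psi(x)+\varphi(y)\ge x^\top y$ for $x\in\R^d$ and $|y|\le\rho$. We may take $\psi(x)=\sup_{|y|\le\rho}(x^\top y-\varphi(y))$, which is convex and $\rho$-Lipschitz. For such a pair,
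\[
\E\psi(\hat v)+\E\varphi(V)\ge\E[\psi(V)+\varphi(V)]-CT^{-1/8}\ge\E|V|^2-CT^{-1/8}.
\]
Since $\frac12|\cdot|^2\in\Psi$, we also have $\E|\hat v|^2\le\E|V|^2+CT^{-1/8}$. The optimal coupling thus satisfies $\E|\hat v-V|^2\le CT^{-1/8}$. Drawing $v^\circ$ from its conditional law given $V$ proves \eqref{W2}. \qed

\subsection{Proof of Theorem \ref{support}} \label{sec6.4}

\emph{Step 1: the subgradient.} We show that, for every $\psi\in\Psi$ that is minimal at $0$,
\begin{equation} \label{dual}
|\E\psi(\hat z)-\E\psi(z^\circ)|\le CT^{-1/8}.
\end{equation}
Write $H_j=\Theta_j+g(a+\cdot)$. The function $\Theta_j$ is quadratic, and its Hessian and the inverse of its Hessian have operator norm $O_*(1)$. Put $z_j:=-\nabla\Theta_j(v_j)$. Then $z_0=z^\circ$, and $z_j\to\tilde z$ in $L^2$.

Consider the modification that leaves $P_j$ and $\Lambda_j$ unchanged and replaces $g$ by $g':=(g^*+\theta\psi)^*$. This function belongs to $\mathcal G$, because $0\in\partial(g^*+\theta\psi)(0)$. By Fenchel duality,
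\[
\min H'_j=\max_{z\in\R^d}\big\{a^\top z-\Theta_j^*(-z)-g^*(z)-\theta\psi(z)\big\},
\]
and the maximiser is $z'_j=-\nabla\Theta_j(v'_j)$, whose norm is $O_*(1)$. The dual objective is strongly concave with modulus $\|\nabla^2\Theta_j\|_{\op}^{-1}$. Hence $|z'_j-z_j|=O_*(\theta)$, and so $|v'_j-v_j|=O_*(\theta)$. Lemma \ref{reg}(iii) now gives \eqref{small}.

The difference $\min H'_j-\min H_j$ lies between $-\theta\psi(z_j)$ and $-\theta\psi(z'_j)$. Thus $\Phi'_j-\Phi_j=-\theta\,\E\psi(z_j)+O(\theta^2)$. Insert this into \eqref{tele}, use \eqref{gron} with $\theta=T^{-1/8}$, and let $j\to\infty$. Proposition \ref{fourier} then gives \eqref{dual}.

\medskip\noindent
\emph{Step 2: anticoncentration.} Let $h:=\mu+\zeta$ be the input in \eqref{comp}. Fix a coordinate $l$ and condition on the other coordinates of $h$. Then $h_l$ is Gaussian with variance at least $c/T$. Minimising \eqref{comp} over the other coordinates shows that $a^\circ_l$ minimises $\varphi(x)-h_lx+\lambda|x|$, where $\varphi$ does not depend on $h_l$. The function $\varphi$ is convex, and $\varphi(x)-\frac12\Gamma_{ll}x^2$ is concave, being an infimum of affine functions. Hence $\varphi'$ exists and is $C$-Lipschitz, and $z^\circ_l=h_l-\varphi'(a^\circ_l)$.

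For $\eta>0$, each of the events $\{0<|a^\circ_l|\le\eta\}$ and $\{a^\circ_l=0,\ |z^\circ_l|>\lambda-\eta\}$ implies $\big||h_l-\varphi'(0)|-\lambda\big|\le C\eta$. Each therefore has probability at most $C\eta\sqrt T$.

Now suppose that $\lambda\le KT^{-1/2}$. Then $\P(a^\circ_l\ne0)=\P(|h_l-\varphi'(0)|>\lambda)\ge c$. If two values $h_l,h'_l$ give the minimisers $x,x'$, then $|h_l-h'_l|\le2\lambda+C|x-x'|$. Taking $h'_l$ to be a conditionally independent copy of $h_l$ shows that $\Var(a^\circ_l)\ge c/T$. This proves the last two assertions of the theorem.

\medskip\noindent
\emph{Step 3: counting.} Let $\eta:=T^{-13/24}$, $S:=\supp(\hat a)$ and $S^\circ:=\supp(a^\circ)$. Step 2 and \eqref{W2} give
\[
\E\,\#(S^\circ\setminus S)\le Cd\eta\sqrt T+\eta^{-2}\,\E|\hat v-v^\circ|^2\le CT^{23/24}.
\]
Next apply \eqref{dual} to $z\mapsto d^{-1/2}\sum_l(|z_l|-\lambda+\eta)_+$, after subtracting its value at $0$. Both $\hat z$ and $z^\circ$ have entries in $[-\lambda,\lambda]$, and $|\hat z_l|=\lambda$ for $l\in S$. Hence
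\[
\E\,\#S\le\E\,\#\{l:|z^\circ_l|>\lambda-\eta\}+C\eta^{-1}\sqrt d\,T^{-1/8}\le\E\,\#S^\circ+CT^{23/24}.
\]
The identity $\#(S\triangle S^\circ)=\#S-\#S^\circ+2\,\#(S^\circ\setminus S)$ completes the proof. \qed

\end{document}
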